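# A Short Proof of the Error Bounds for In-Distribution Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Root cause diagnosis asks whether repairing one node of a system would have removed an anomaly at a target node. Nagalapatti et al. (2025) bound the errors of two ways to answer this with a fitted structural causal model: counterfactual estimates and interventional estimates. We give one short proof of both bounds. The true counterfactual is itself an output of the *fitted* model, for a suitable noise vector, so each error compares two inputs to a single Lipschitz function. The proof needs no error recursion and no discrepancy distance. It also replaces the factors $2^{n-i+1}$ and $M^{n-i+1}$ in the published bounds by $2$ and $M$, where $M$ bounds the loss. Our inequalities hold for every $M>0$ and imply the published ones for $M\ge1$. Three-node examples show that the published ones can fail for every $M<1$.

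## 1 Introduction

A fault in one component of a cloud service can make many downstream components look abnormal. Root cause diagnosis (RCD) seeks the component whose repair would have restored the target. The effect of a repair is usually predicted by a structural causal model (SCM) fitted to data from normal operation, in one of two ways: (1) **Counterfactual:** infer the noise from the anomalous sample and reuse it; or (2) **Intervention:** draw fresh noise.

Nagalapatti et al. (2025) base their method, In-Distribution Interventions (IDI), on the second option. Their main theoretical result is a pair of bounds for additive noise chains. The counterfactual bound involves the distance between the training and anomalous distributions, while the interventional bound involves the spread of the noise. For each estimator, their proof follows the true and fitted models down the chain and tracks the expected gap between them.

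We work in the fitted model alone. After the fitting error is absorbed into the noise, the truth and both estimates are values of one function at three noise vectors. It remains to subtract these vectors and take expectations. The complete proof of both theorems is Appendix A.1, and it uses no outside result beyond elementary inequalities.

## 2 Related Work

**Causal Approaches to RCD.** The setting and both bounds are due to Nagalapatti et al. (2025, Section 4). The proof in their Appendix C is the only earlier one we know. We keep their idea of using total variation to move a bounded loss to the training distribution. Janzing et al. (2019) write the target as a function of the noise variables in order to attribute outliers, and we use that representation for the fitted model.

**Error Propagation Approaches.** Geometric sums of one-step errors are standard in model-based reinforcement learning (Asadi et al., 2018, Theorem 1; Gottesman et al., 2019, Lemma 1). Related perturbation bounds for SCMs appear in Cheridito and Eckstein (2023, Proposition 4.6) and Javidian (2026, Proposition 1). These arguments compare two models step by step, and they do not treat noise inferred from an anomalous sample. The exchange of the two models in our Proposition 4(b) follows Asadi et al.

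**Backward Error Approaches.** Viewing the solution of one problem as the exact solution of another with perturbed inputs is the classical idea of backward error analysis (Wilkinson, 1963). Carrying local perturbations to the endpoint one at a time is known as Lady Windermere's fan (Hairer et al., 1993). Our contribution is to apply these ideas to the RCD bounds.

## 3 Problem Formulation

### 3.1 Training Setup

The oracle SCM is a chain $X_1\to\dots\to X_n$ with
$$x_1=\epsilon_1,\qquad x_i=f_i(x_{i-1})+\epsilon_i .$$
Under the training law $P$, the $\epsilon_i$ are independent and have finite variance. We condition on the training and validation data, so the fitted functions $\hat f_i$ are fixed. Write $g_i=f_i-\hat f_i$ for the fitting error.

Nagalapatti et al. take $f_i$ and $\hat f_i$ from a class of bounded $K$-Lipschitz functions with losses bounded by $M$. We use only the following consequences, with $K,M>0$:
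$$f_i\text{ and }\hat f_i\text{ are }K\text{-Lipschitz},\qquad |g_i|\le M .$$

### 3.2 Root Causes and Fixes

**Definition 1.** Let $j<n$. The *root cause distribution* $Q$ draws $(\epsilon_i)_{i\ne j}$ from $P$. It then draws $\epsilon_j$ from $P$, conditioned on these values and on the anomaly detectors flagging both $x_j$ and $x_n$.

Given $\mathbf x\sim Q$, a *fix* $z$ is drawn from the estimated conditional law of $X_j$ given $x_{j-1}$. For $i>j$, a value $\tilde\epsilon_i$ is drawn from the validation residuals at node $i$. These draws use fresh randomness. An expectation without a subscript is over $\mathbf x$, $z$ and $\tilde\epsilon$.

**Definition 2.** Set $y_j=\hat y_j=\tilde y_j=z$. For $i>j$, let $\hat\epsilon_i=x_i-\hat f_i(x_{i-1})$ and
$$
\begin{aligned}
y_i&=f_i(y_{i-1})+\epsilon_i &&\text{(true counterfactual)},\\
\hat y_i&=\hat f_i(\hat y_{i-1})+\hat\epsilon_i &&\text{(estimated counterfactual)},\\
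\tilde y_i&=\hat f_i(\tilde y_{i-1})+\tilde\epsilon_i &&\text{(estimated intervention)}.
\end{aligned}
$$

## 4 Error Bounds for Counterfactuals and Interventions

**Definition 3.** Let $\operatorname{tvd}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, which is half the $L^1$ distance between densities. Let $P_i$ and $Q_i$ be the laws of $x_i$ under $P$ and $Q$. Let $\hat P_i$ be the law of $y_i$, the value of node $i$ after the estimated fix. Put
$$e_i=\mathbb E_P|g_i(x_{i-1})|,\qquad q_i=\operatorname{tvd}(P_i,Q_i),\qquad \delta_i=\operatorname{tvd}(P_i,\hat P_i),$$
$$s_i=\operatorname{std}(\epsilon_i)+\operatorname{std}(\tilde\epsilon_i)+|\mathbb E\epsilon_i-\mathbb E\tilde\epsilon_i| .$$

Nagalapatti et al. do not define $\hat P_i$ explicitly. Definition 3 gives it the role it has in their proof, where $\hat P_j$ stands for the law of the fix and $\hat P_{j+1}$ for the law of $y_{j+1}$. Proposition 4 covers other readings.

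In this notation, the published bounds are
$$\mathbb E|y_n-\hat y_n|\le\sum_{i>j}K^{n-i}\Big[2^{n-i+1}e_i+M^{n-i+1}(q_{i-1}+\delta_{i-1})\Big],\tag{CF}$$
$$\mathbb E|y_n-\tilde y_n|\le\sum_{i>j}K^{n-i}\Big[e_i+M^{n-i+1}\delta_{i-1}+s_i\Big].\tag{INT}$$

**Theorem 1.** *In the setting of Section 3,*
$$\mathbb E|y_n-\hat y_n|\le\sum_{i>j}K^{n-i}\Big[2e_i+M(q_{i-1}+\delta_{i-1})\Big].\tag{1}$$
*In particular, (CF) holds whenever $M\ge1$.*

*Proof Sketch:* The fitted chain outputs $y_n$ when its noise is $\epsilon_i+g_i(y_{i-1})$, and $\hat y_n$ when its noise is $\epsilon_i+g_i(x_{i-1})$. Its output is $K^{n-i}$-Lipschitz in the $i$-th noise. Subtracting cancels $\epsilon_i$ and leaves two values of $g_i$. Each costs $e_i$ plus $M$ times a total variation distance.

**Remark:** The terms $q_{i-1}$ arise because the inferred noise evaluates $g_i$ at the anomalous input $x_{i-1}$. The proof of (1) uses neither the form of $Q$ nor the Lipschitz property of the oracle functions.

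**Theorem 2.** *In the same setting,*
$$\mathbb E|y_n-\tilde y_n|\le\sum_{i>j}K^{n-i}\Big[\mathbb E|g_i(y_{i-1})|+s_i\Big]\le\sum_{i>j}K^{n-i}\Big[e_i+M\delta_{i-1}+s_i\Big].\tag{2}$$
*In particular, (INT) holds whenever $M\ge1$.*

*Proof Sketch:* Subtract the noise $\tilde\epsilon_i$ instead. No anomalous input appears, and the remaining difference $\epsilon_i-\tilde\epsilon_i$ costs $s_i$.

**Corollary 3.** *Suppose the $\epsilon_i$ have mean zero and we take $\tilde\epsilon_i=0$, as Nagalapatti et al. do in this case. Then Theorem 2 holds with $s_i=\operatorname{std}(\epsilon_i)$.*

**Remark:** In print, the first term of (INT) is an expectation over $x_{i-1}\sim P_{i-1}$ whose integrand is written with $y_{i-1}$. We have read it as $e_i$. If it is read as $\mathbb E|g_i(y_{i-1})|$, the first inequality in (2) gives that version for every $M>0$.

The remaining two results concern the scope of the published statements. The proofs of Theorems 1 and 2 do not use them.

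**Proposition 4.** *The published bounds also hold for the following other choices of $\hat P_i$.*

- *(a) If $\hat P_j$ is the law of the fix and the $\hat P_i$, $i>j$, are arbitrary, then (CF) and (INT) hold for $M\ge1+1/K$.*
- *(b) If each $\hat P_i$ is the fitted marginal, that is, the law of $\tilde y_i$, then (INT) holds for $M\ge1$.*
- *(c) If each $P_i$ has a density on $\mathbb R$ and each $\hat P_i$ is an empirical distribution, then (CF) and (INT) hold for $M\ge1$.*

**Proposition 5.** *For every $M<1$, each of (CF) and (INT) fails in some model. With the fitted marginals of Proposition 4(b) and any $K>0$, (CF) fails in some model for every $M<1+1/K$, and (INT) fails in some model for every $M<1$.*

Thus the condition $M\ge1$ excludes only values of $M$ for which the published statements are false. All proofs are in Appendix A.

## 5 Examples and Comparison

### 5.1 A Toy Example

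Take $j=1$, $n=3$ and $K=1$. Let $\epsilon_1=2M$ with a small probability $p$ and $\epsilon_1=0$ otherwise, and let $\epsilon_2=\epsilon_3=0$. Let $f_2=f_3=f$ clip its input to $[0,2M]$, and let $h$ clip its input to $[0,M]$. The hypothesis class is $\{f,h\}$, so losses are at most $M$. The detectors flag nonzero values.

Suppose every training and validation point is $(0,0,0)$. For a fixed sample size, this has probability tending to $1$ as $p\to0$. Then $\hat f_2=\hat f_3=h$ fits the data exactly, and $z=0$.

Under $Q$ we have $\mathbf x=(2M,2M,2M)$, so $\hat\epsilon_2=\hat\epsilon_3=M$. This gives $y_3=0$ and $\hat y_3=2M$. Also $e_i=pM$, $q_i=1-p$ and $\delta_i=p$. The value of $\delta_i$ is the same for empirical and for fitted marginals.

| Actual error | Our bound (1) | Published bound (CF) |
|---|---|---|
| $2M$ | $2M+4pM$ | $M+M^2+6pM$ |

**Summary:** Bound (1) becomes exact as $p\to0$. Bound (CF) fails when $M<1$ and $p<(1-M)/6$.

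### 5.2 Comparison with the Original Proof

| | Nagalapatti et al. (2025) | This proof |
|---|---|---|
| Objects compared | Trajectories of two models | Inputs to one function |
| Propagation | Expected errors at nodes $j+1$ and $j+2$, then a recursion extended to $n$ | Lipschitz constant of a composition |
| Change of distribution | Discrepancy distance, an imported lemma, and a separate step for the fix | One inequality for a bounded function |
| Interventional bound | A second pass through the chain | A different input to the same lemma |
| Coefficients | $2^{n-i+1}$ and $M^{n-i+1}$ | $2$ and $M$ |

## 6 Limitations and Conclusion

**Limitations:** (1) Like the original theorems, ours concern additive noise chains with one root cause. (2) Except in Proposition 4(c), we take $\hat P_j$ to be the law of the fix, as the original proof does. (3) Both results are upper bounds, so they do not decide which estimator is better on a given system.

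**Conclusion:** The true counterfactual and its two estimates are three runs of the fitted SCM. Comparing their noise vectors proves both error bounds behind IDI, with coefficients that are valid at every scale of the loss.

## References

- K. Asadi, D. Misra and M. L. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018. arXiv:1804.07193.
- P. Cheridito and S. Eckstein. Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085, 2023.
- O. Gottesman, Y. Liu, S. Sussex, E. Brunskill and F. Doshi-Velez. Combining parametric and nonparametric models for off-policy evaluation. *ICML*, 2019. arXiv:1905.05787.
- E. Hairer, S. P. Nørsett and G. Wanner. *Solving Ordinary Differential Equations I*. Second edition, Springer, 1993.
- D. Janzing, K. Budhathoki, L. Minorics and P. Blöbaum. Causal structure based root cause analysis of outliers. arXiv:1912.02724, 2019.
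- M. A. Javidian. Transferring information across interventions in causal Bayesian optimization. arXiv:2606.01457, 2026.
- L. Nagalapatti, A. Srivastava, S. Sarawagi and A. Sharma. Robust root cause diagnosis using in-distribution interventions. *ICLR*, 2025. arXiv:2505.00930.
- J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

## A Proofs

### A.1 Theorems 1 and 2

For $u=(u_{j+1},\dots,u_n)$, let $F(u)$ be the last value $w_n$ of the fitted chain $w_j=z$, $w_i=\hat f_i(w_{i-1})+u_i$. Thus $\hat y_n=F(\hat\epsilon)$ and $\tilde y_n=F(\tilde\epsilon)$.

**Lemma 6.** *For every $u$,*
$$|y_n-F(u)|\le\sum_{i>j}K^{n-i}\,\big|\epsilon_i+g_i(y_{i-1})-u_i\big| .$$

*Proof.* Put $v_i=\epsilon_i+g_i(y_{i-1})$. Then $y_i=\hat f_i(y_{i-1})+v_i$, so $y_n=F(v)$. The $i$-th input of $F$ reaches the output through $n-i$ maps, each $K$-Lipschitz. Changing $v$ into $u$ one coordinate at a time therefore moves $F$ by at most $\sum_{i>j}K^{n-i}|v_i-u_i|$. ∎

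For probability laws $\mu,\nu$ and a measurable function $0\le\ell\le M$, we have
$$\int\ell\,d(\mu-\nu)\le M(\mu-\nu)^+(\mathbb R)=M\operatorname{tvd}(\mu,\nu).\tag{3}$$
Taking $\ell=|g_i|$ and $\nu=P_{i-1}$ gives
$$\mathbb E|g_i(x_{i-1})|\le e_i+Mq_{i-1},\qquad \mathbb E|g_i(y_{i-1})|\le e_i+M\delta_{i-1}.\tag{4}$$

**Proof of Theorem 1.** Take $u_i=\hat\epsilon_i=\epsilon_i+g_i(x_{i-1})$ in Lemma 6 to get
$$|y_n-\hat y_n|\le\sum_{i>j}K^{n-i}\big(|g_i(y_{i-1})|+|g_i(x_{i-1})|\big).$$
Taking expectations and using (4) gives (1). For $M\ge1$, (CF) follows from $2\le2^{n-i+1}$ and $M\le M^{n-i+1}$. ∎

**Proof of Theorem 2 and Corollary 3.** Take $u_i=\tilde\epsilon_i$ in Lemma 6 to get
$$|y_n-\tilde y_n|\le\sum_{i>j}K^{n-i}\big(|g_i(y_{i-1})|+|\epsilon_i-\tilde\epsilon_i|\big).$$
For $i>j$, the noise $\epsilon_i$ has the same law under $Q$ as under $P$. The triangle inequality in $L^2$ gives $\mathbb E|\epsilon_i-\tilde\epsilon_i|\le\|\epsilon_i-\tilde\epsilon_i\|_2\le s_i$. Together with (4), this proves (2), and hence (INT) for $M\ge1$. The argument allows any square-integrable $\tilde\epsilon_i$, and the choice $\tilde\epsilon_i=0=\mathbb E\epsilon_i$ gives the corollary. ∎

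### A.2 Proposition 4

Throughout this proof, $\delta_i$ keeps its meaning from Definition 3.

(a) The variables $\epsilon_{j+1},\dots,\epsilon_n$ have their training law and are independent of $z$. So $P_i$ and the law of $y_i$ are the images of $P_j$ and the law of $z$ under the same Markov kernel. Applying (3), with bound $1$, to the transition probabilities of this kernel gives $\delta_i\le\delta_j$.

Let $m=n-j-1$. Since $1+K\le KM$,
$$M\sum_{i>j}K^{n-i}\delta_{i-1}\le M\delta_j\sum_{k=0}^mK^k\le M\delta_j(1+K)^m\le K^mM^{m+1}\delta_j .$$
The right side is the $\delta_j$ term of (CF) and of (INT). As $M\ge1$, the other terms of (1) and (2) are at most their published counterparts. So both bounds hold even with all terms involving $\hat P_i$, $i>j$, deleted.

(b) Exchange the two models. Started at $z$, the oracle chain outputs $y_n$ with noise $\epsilon_i$, and $\tilde y_n$ with noise $\tilde\epsilon_i-g_i(\tilde y_{i-1})$. The $f_i$ are $K$-Lipschitz, so the argument of Lemma 6 gives
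$$|y_n-\tilde y_n|\le\sum_{i>j}K^{n-i}\big(|g_i(\tilde y_{i-1})|+|\epsilon_i-\tilde\epsilon_i|\big).$$
Conclude as in Theorem 2, using (3) with $\mu$ the law of $\tilde y_{i-1}$.

(c) A finitely supported law is at total variation distance $1$ from a law with a density. Since $\delta_i\le1$, the claim follows from Theorems 1 and 2. ∎

### A.3 Proposition 5

**The model.** Fix $K,M>0$, and take $j=1$ and $n=3$. Put $L=(K+1)M/K^2$ and $T=2L\max(1,K)$, and define
$$f(t)=K\min(\max(t,0),T),\qquad h=\max(f-M,0).$$
Both functions are bounded and $K$-Lipschitz, and $|f-h|\le M$. Let $f_2=f_3=f$, with hypothesis class $\{f,h\}$. The noises are independent and equal $0$, except that each of the events
$$\epsilon_1=L,\qquad \epsilon_1=2L,\qquad \epsilon_2=-KL,\qquad \epsilon_3=-1$$
has probability $p$.

Suppose every training and validation point is $(L,0,-1)$, which has positive probability. Then $\hat f_2=\hat f_3=h$ is a least squares fit. Since $h(L)=M/K$, we get $z=L$, $\tilde\epsilon_2=-M/K$ and $\tilde\epsilon_3=-1$. Each detector flags the values not seen at its node in training. The law $Q$ is well defined, because $\epsilon_1=2L$ forces $x_1\ne L$ and $x_3>-1$.

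**The limit $p\to0$.** All variables range over a finite set that does not depend on $p$, and both $P$ and $Q$ concentrate on $\epsilon=\mathbf x=0$. At that point,
$$y=(L,\,KL,\,(K+1)M),\qquad \hat y=(L,\,M/K,\,0),\qquad \tilde y=(L,\,0,\,-1).$$
Hence $e_i\to0$, $q_i\to0$, $\delta_1\to1$, $s_2\to M/K$ and $s_3\to1$. Also $\operatorname{tvd}(P_2,\hat P_2)\to d$, where $d=1$ under Definition 3 and $d=0$ for fitted marginals. The two sides of each bound have the following limits.

| Bound | Left side | Right side | Fails for small $p$ if |
|---|---|---|---|
| (CF) | $(K+1)M$ | $KM^2+Md$ | $K(1-M)+1>d$ |
| (INT) | $(K+1)M+1$ | $KM^2+M+Md+1$ | $K(1-M)>d$ |

For $d=1$ and $M<1$, (CF) fails for every $K$, and (INT) fails for $K>1/(1-M)$. For $d=0$, (CF) fails when $M<1+1/K$, and (INT) fails when $M<1$. ∎
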